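# Minimax-Optimal Learning in Modal Markov Decision Processes in Polynomial Space

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with a single run in a partially known Markov decision process (MDP) cannot always attain the optimal long-run average reward, because some moves are irreversible. We study the smallest worst-case loss it can guarantee. For every modal MDP, this loss can be approximated within $\varepsilon$, and attained within $\varepsilon$ by a finite-memory strategy, in space polynomial in the input size and $1/\varepsilon$. The approximation problem is also PSPACE-hard. The upper bound holds although there are infinitely many candidate environments and learning may take exponentially many steps. It rests on an approximate equivalence, uniform over all MDPs, between learning for $H$ steps and a game whose length is polynomial in $\log H$.

## 1 INTRODUCTION

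**Learning with long-run average reward** is usually studied in strongly connected MDPs, where every mistake can be undone. In a general MDP, an experiment may end in a trap, while refusing it may forfeit the best part of the system.

**Modal MDPs** were introduced by Křetínský, Michel, Michel and Pérez (2020) to describe what a learner knows in this situation: some transitions must exist, others may exist, and positive probabilities are at least $p_{\min}$. They gave two finite-memory strategies. One is near-optimal relative to the end component in which it happens to finish. The other is near-optimal among strategies that never risk leaving the current component. Neither guarantee says which risks are worth taking, and their experiments include an instance where both strategies fall far below the optimum.

**The underlying question** is how well one can learn from the given knowledge, and whether a learner with little memory can do that well. We compare the learner with the true optimal value. Two things make this hard. The candidate environments form an infinite, high-dimensional set. Moreover, a cycle may leak with exponentially small probability, so the learner may have to weigh information against risk for exponentially many steps.

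**Our contributions** are as follows.

- Learning for $H$ steps is equivalent, up to a small error in every MDP simultaneously, to a game with a number of rounds polynomial in the size of the MDP and $\log H$ (Theorem 1).
- For every modal MDP, the optimal worst-case loss can be approximated in polynomial space. A strategy that nearly attains it runs in polynomial space, including all its computations (Theorem 2).
- The same holds for Bayes-optimal and worst-case-optimal learning over exponentially many, arbitrarily correlated environments (Theorem 3).
- Approximating the optimal loss is PSPACE-complete, already for $p_{\min}=1/2$ (Theorem 4).

**Related work.** Křetínský et al. (2018) learn mean payoff with known topology, with guarantees relative to end components. Fruit et al. (2018) bound regret when the learner starts in a communicating part. Our criterion is minimax regret in the sense of decision theory, studied for uncertain MDPs by Xu and Mannor (2009). Our lower bound is in the tradition of the Canadian traveller problem (Papadimitriou and Yannakakis, 1991).

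The closest algorithmic results concern *multi-environment MDPs*, where the candidates are listed explicitly (Raskin and Sankur, 2014). For parity objectives, Chatterjee et al. (2025) approximate the value in doubly exponential space. Bordais and Raskin (2026) improve this to exponential space, and to polynomial space for probabilities written in unary. Brice et al. (2026) treat finite horizons under partial observation. For mean payoff, and hence reachability, we obtain polynomial space with binary probabilities and without an explicit list. Unlike Bordais and Raskin, we require $1/\varepsilon$ in unary. For general partially observable MDPs, approximation is undecidable (Madani et al., 2003).

Several tools are borrowed. Section 3 follows the multi-environment literature in using end components for free sampling. Theorem 1 is an approximate equivalence of experiments in the spirit of Le Cam (1964). Its clocks resemble the approximate counter of Morris (1978), and the filter in Section 5.3 is a Poisson analogue of a Brownian transformation of Jeulin and Yor (1990). We solve the game by multiplicative weights (Freund and Schapire, 1999).

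## 2 PRELIMINARIES

Constants in $O(\cdot)$ are absolute. We write "poly" for a polynomial in the input size and $1/\varepsilon$.

### 2.1 MARKOV DECISION PROCESSES

Fix a set $Q$ of $n$ states, an initial state $q_0$, and finite nonempty action sets $A(q)$. A *pair* is $(q,a)$ with $a\in A(q)$. A *triple* is a pair together with any state $q'$. Let $d$ be the number of triples. An MDP $M=(P,R)$ gives each triple $t$ a rational transition probability $P(t)$ and a rational reward $R(t)\in[0,1]$.

A *strategy* sees the past states, actions and rewards, and may use private randomness, also for its memory updates. The *mean payoff* of a run is the limit inferior of its average rewards. Let $V_M(\sigma)$ be its expectation under $\sigma$, and let $\mathbf{Val}(M)=\sup_\sigma V_M(\sigma)$.

A *policy* $\pi$ is a memoryless deterministic strategy, and $g_M(q,\pi)$ is its expected mean payoff from $q$. A strategy *commits* to $\pi$ by following it forever. An *$H$-strategy* always commits within $H$ steps.

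An *end component* (EC) is a nonempty set $D$ of pairs whose successors are all states of $D$ and whose graph is strongly connected. Distinct maximal ECs have no state in common. We use three standard facts.

- **(F1)** $\mathbf{Val}$ and $g$ are computable in polynomial time. The restriction of $M$ to an EC $D$ has a single value $\mathbf{Val}(M|D)$, attained from all its states by one policy. Under any strategy, almost every run that eventually uses only $D$ has mean payoff at most $\mathbf{Val}(M|D)$ (Puterman, 2005).
- **(F2)** Let two MDPs have the same support, positive probabilities at least $p$, and probabilities and rewards differing by at most $\zeta$. Then their functions $g$, and their values, differ by $O(n\zeta/p)$. This follows from the Markov chain tree theorem (Leighton and Rivest, 1986; see also Solan, 2003).
- **(F3)** Let $\Gamma(x)$ be a unit-rate Poisson process, or the sum of the first $x$ of a sequence of independent unit exponentials. Doob's inequality for the reverse martingale $\Gamma(x)/x$ gives $\Pr[\sup_{x\ge x_0}|\Gamma(x)/x-1|>\eta]\le 1/(\eta^2x_0)$.

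### 2.2 ASSUMPTIONS

**Definition 1.** *A* modal MDP *consists of sets of triples $\underline T\subseteq\overline T$, a rational $p=p_{\min}>0$, and a closed rational reward interval within $[0,1]$ for each triple. Its class $\mathcal C$ contains all MDPs with $\underline T\subseteq\operatorname{supp}P\subseteq\overline T$, positive probabilities at least $p$, and rewards in the given intervals.*

Triples in $\underline T$ are *must* transitions, and those in $\overline T\setminus\underline T$ are *may* transitions. Numbers are written in binary, and we assume $\mathcal C\ne\varnothing$. Taking all intervals to be $[0,1]$ gives the model of Křetínský et al. (2020). The learner has one run and no resets.

### 2.3 PROBLEM STATEMENT

For a class $\mathcal C$, define
$$\mathbf{Loss}_{\mathcal C}(\sigma)=\sup_{M\in\mathcal C}\big(\mathbf{Val}(M)-V_M(\sigma)\big),\qquad \mathbf{Loss}(\mathcal C)=\inf_\sigma\mathbf{Loss}_{\mathcal C}(\sigma).$$
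The infimum ranges over all strategies, with no limit on memory or computation. We want to approximate it and to attain it approximately.

**Example.** Let $q_0$ have a loop of unknown reward $r$ and an action leading to a sink of unknown reward. Both strategies of Křetínský et al. (2020) stay in $q_0$ and have loss $1$. Observing $r$ and then leaving with probability $1-r$ loses at most $r(1-r)\le1/4$. The case $r=1/2$ shows that $\mathbf{Loss}(\mathcal C)=1/4$.

## 3 BOUNDING THE HORIZON

We first reduce to exponentially many environments and steps. Let $\mathcal C_N$ contain the members of $\mathcal C$ whose probabilities and rewards are multiples of $1/N$.

**Lemma 1.** *One can compute $N,H\le2^{\rm poly}$ such that every strategy $\sigma$ has an $H$-strategy $\sigma^*$ with*
$$\mathbf{Loss}_{\mathcal C}(\sigma^*)\le\mathbf{Loss}_{\mathcal C_N}(\sigma)+O(\varepsilon).$$
*If $\sigma$ commits within a bounded number of steps and runs in polynomial space, then $\sigma^*$ runs in polynomial space.*

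*Proof.* Put
$$H_1=\lceil p^{-1}\ln(d/\varepsilon)\rceil,\quad H_2=\lceil(dH_1+1)np^{-n}/\varepsilon\rceil,\quad \zeta=\varepsilon p/(nH_2).$$
Let $N\ge4n/\zeta$ be a multiple of all denominators in the input. Fix $M\in\mathcal C$.

**Rounding.** Each row of $P$ is within $\zeta/4$, entrywise, of a grid row with the same support and positive entries at least $p$: round down and add the deficit to one positive entry.

For each pair, imagine a *survey* of $H_3=2^{\rm poly}$ samples drawn in advance. Choose $H_3$ so that, with probability at least $1-\varepsilon$, all empirical frequencies are accurate to $\zeta/4$. Let $P'$ consist of the nearest grid rows with the observed supports and positive entries at least $p$. Let $R'$ be $R$ rounded down to the grid. For accurate surveys, $M'=(P',R')$ lies in $\mathcal C_N$, has the support of $M$, and is within $\zeta$ of $M$.

**The strategy.** The strategy $\sigma^*$ maintains a virtual run of $\sigma$ with rounded rewards. A real play whose outcome is passed to $\sigma$ is called *paid*. A pair is *settled* after $H_1$ paid plays, and the successors seen in them are recorded as its support. A pair is *free* if it lies in an EC of the graph of settled pairs and recorded supports.

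- If $\sigma$ chooses a pair that is not free, $\sigma^*$ makes a paid play of it.
- Otherwise, let $D$ be the pair's maximal EC in that graph. The strategy walks uniformly at random in $D$ until it has collected all surveys of $D$. It now knows $M'$ on $D$. Without moving, it samples the virtual run in $M'$ up to the first choice of a pair outside $D$. If there is such a choice, it walks randomly in $D$ to the corresponding state. If there is none, it commits to an optimal policy of $M'|D$.

If a recorded support proves wrong, or $H$ steps elapse, it commits arbitrarily.

**Analysis.** Fix accurate surveys, and suppose first that paid plays are drawn from $P'$. Then the virtual run follows the law of $\sigma$ in $M'$. Some support is recorded wrongly with probability at most $d(1-p)^{H_1}\le\varepsilon$.

We count the paid plays before any wrong record. Contract each maximal EC of the settled graph to a node. Every nonempty set of nodes contains a node all of whose settled non-free pairs have a successor outside the set. Otherwise, choose at each node such a pair that stays inside; a bottom strongly connected component then yields an EC containing a non-free pair.

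Removing these nodes one at a time orders them so that every settled non-free pair has a successor in an earlier node. Free moves do not change the node. Hence, with probability at least $p^n$, within the next $n$ paid plays either an unsettled pair is played or paid plays cease. Unsettled pairs have at most $dH_1$ paid plays in total. By Markov's inequality, there are more than $H_2$ paid plays with probability at most $\varepsilon$.

The first $H_2$ paid plays under $P$ and $P'$ can be coupled with failure probability at most $H_2n\zeta\le\varepsilon$. Every virtual exit from $D$ is paid, so there are at most $2(H_2+1)$ random walks. Each has expected length at most $dH_3n(d/p)^n$. Thus some $H=2^{\rm poly}$ is exceeded with probability at most $\varepsilon$.

Outside these events, the virtual run stays in some $D$ forever and $\sigma^*$ commits there. By (F1) and (F2), it obtains at least the virtual mean payoff minus $O(\varepsilon)$. Also $|\mathbf{Val}(M)-\mathbf{Val}(M')|=O(\varepsilon)$. This proves the inequality.

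For the last claim, simulate the virtual run step by step. After $\sigma$ commits to $\pi$, continue until the run leaves $D$ or enters a recurrent class of $\pi$ inside $D$. Surveys are stored as counts. □

## 4 FORGETFUL EXCURSIONS

Next we show that a learner can take back a small fraction of its moves, at a cost independent of the horizon.

A *$\delta$-vetoing strategy* has an extra power. After seeing the successor and reward of a play, it may *cancel* the move and remain where it was, remembering what it saw. Given its entire past and this outcome, it must cancel with probability at most $\delta$.

We imitate such a strategy $\tau$ by a recursive procedure $\mathrm{Run}(x,S)$. Here $x$ is a configuration of $\tau$, including its current state, and $S\subseteq Q$.

- **Follow:** Execute $\tau$ from $x$, and return as soon as its current state lies in $S$. If $\tau$ commits, commit to the same policy.
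- **Make an excursion:** If $\tau$ cancels a move from $q$, the real move has still happened. Draw the configuration $x^+$ that $\tau$ would have, conditional on allowing the move. Call $\mathrm{Run}(x^+,S\cup\{q\})$.
- **Forget:** If that call returns in $q$, discard the excursion and resume $\tau$ from the cancellation. If it returns in $S$, return.

**Lemma 2.** *Let $n\delta\le1/4$, and let $\tau$ be a $\delta$-vetoing strategy that commits within $W$ plays. Starting $\mathrm{Run}$ from its initial configuration with $S=\varnothing$ gives an ordinary $(W+1)^n$-strategy $\sigma$ with $V_M(\sigma)\ge V_M(\tau)-2n\delta$ for every $M$. It stores at most $n+1$ configurations.*

*Proof.* The set $S$ grows with each nested call, which gives the time and storage bounds.

Let $f_S(x)$ be the probability that $\tau$, started from $x$, commits without ever being in $S$. Let $F_S(x)$ be the probability that a commitment occurs in $\mathrm{Run}(x,S)$ or a call nested in it. We show $F_S\le\frac32f_S$ by downward induction on $|S|$. Both vanish for $S=Q$.

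The plays made by the call itself use fresh samples, so they follow the law of $\tau$. If the call is interrupted, imagine these plays continued. Fix $q\notin S$, and consider those made from $q$ before $S$ is reached. Cancelling is at most $\delta/(1-\delta)$ times as likely as allowing, so
$$\mathbb E\sum_{\text{cancelled}}f_{S\cup\{q\}}(x^+)\le\frac{\delta}{1-\delta}\,\mathbb E\sum_{\text{allowed}}f_{S\cup\{q\}}(x^+)\le\frac{4\delta}{3}f_S(x).$$
For the last inequality, the middle expectation counts allowed moves from $q$ after which $\tau$ commits without being in $S\cup\{q\}$ again. There is at most one such move, and there is none if $S$ is reached.

Sum over $q$ and apply the induction hypothesis. A commitment occurs in a nested call with probability at most $2n\delta f_S(x)\le f_S(x)/2$, which completes the induction. For $S=\varnothing$, it follows that $\sigma$ reproduces the final state and policy of $\tau$ except with probability $2n\delta$. □

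## 5 A SHORT GAME FOR LEARNING

Once a transition has been seen often, its probability is known up to a small relative error. The game below then separates *moving* along the transition from *learning* about it. Moves occur at a known rate, and information arrives in a few batches. Lemma 2 will absorb the discrepancy.

### 5.1 THE GAME

View an MDP in continuous time. Each triple $t$ has an independent Poisson clock of rate $\theta=P(t)$, which runs only while the pair of $t$ is selected. When it rings, the agent moves along $t$. This leaves the law of the run unchanged.

Fix $H$ and $\eta\le1/(200n)$ with $1/\eta$ an integer. Put
$$\delta=20\eta,\qquad \ell_j=(1+\eta)^j,\qquad m=dJ/\eta^3,\qquad\Lambda=m^4,$$
where $J$ is the least integer with $\ell_{J-1}\ge H/\eta$. Thus $J=O(\eta^{-1}\log(H/\eta))$.

In the game, each clock is replaced by an independent *tape*, which also runs only while its pair is selected. A tape has *levels* $j=0,\dots,J-1$. In level $j$, *ticks* arrive at rate $\Lambda/\ell_j$, and the $\Lambda$-th tick ends the level. Every tape starts young.

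- **Young:** Each tick is independently a *hit* with probability $\min(1,\theta\ell_j/\Lambda)$. A hit moves the agent along $t$ and shows $R(t)$. The tape becomes mature at the end of the first level $i$ containing at least $m$ hits.
- **Mature:** There are no more hits. Instead, *offers* arrive at rate $\mu=(1+10\eta)m/\ell_i$. Each offer is independently *optional* with probability $\delta$. An offer moves the agent along $t$ unless it is optional and the agent refuses it.
- **Reports:** At the start of each level $j>i$, the agent receives an independent Poisson variable $Y_j$ of mean $\theta w_j$. Here $w_{i+1}=\ell_i+(1+\eta)\ell_{i+1}$, and $w_j=(1+\eta)\ell_j$ for $j>i+1$.

The agent sees all these events. Initially and after each event, it selects an action or commits. Committing to $\pi$ in $q$ ends the game with payoff $g_M(q,\pi)$. If a tape runs out first, the payoff is $0$. Let $G_M(\tau)$ be the expected payoff of a game strategy $\tau$.

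A *round* lasts until the next tick of any tape, so there are at most $dJ\Lambda$ rounds.

**Theorem 1.** *The following hold simultaneously for all MDPs $M$ on the given states and actions, with no lower bound on their probabilities.*

1. *For every $H$-strategy $\sigma$ there is a game strategy $\tau$ with $G_M(\tau)\ge V_M(\sigma)-O(\eta)$.*
2. *For every game strategy $\tau$ there is a strategy $\sigma$ with $V_M(\sigma)\ge G_M(\tau)-O(n\eta)$.*

Call an event *rare* if it has probability $O(J/(\eta^2m))=O(\eta/d)$. We can afford a constant number of rare events per tape.

**Lemma 3.** *Outside a rare event, a tape satisfies the following.*

- **(T1)** *Each level $j$ lasts between $(1-\eta)\ell_j$ and $(1+\eta)\ell_j$.*
- **(T2)** *Each young level has $\theta\ell_j\le(1+\eta)^2m$. If the tape matures after level $i$, then $\theta\ell_i\ge(1-\eta)m$.*
- **(T3)** *Each mature level has $Y_j\le(1+\eta)\theta w_j$ and at least $(1-\eta)^2\mu\ell_j$ offers.*

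*Proof.* We use Chebyshev's inequality in each level. A duration has mean $\ell_j$ and variance $\ell_j^2/\Lambda$, which gives (T1).

In a young level with $\theta\ell_j\le2m$, the number of hits is within $\eta m$ of $\theta\ell_j$ except with probability $2/(\eta^2m)$. Then fewer than $m$ hits implies $\theta\ell_{j+1}\le(1+\eta)^2m$, and at least $m$ hits implies $\theta\ell_j\ge(1-\eta)m$. Since $\theta\ell_0\le1$, induction gives (T2).

Given (T1) and (T2), the variables in (T3) are Poisson with means at least $m/2$. □

### 5.2 FROM THE MDP TO THE GAME

*Proof of Theorem 1(1).* We turn each tape into a Poisson clock of rate $\theta$ whose rings are exactly the moves along $t$. We then run $\sigma$ on these clocks.

While the tape is young, the rings are its hits. Under (T2) their intensity is exactly $\theta$. They also reveal $R(t)$ for later use.

Once the tape is mature, keep numbers $X$ and $L$, initially zero. At the start of level $j$, add $Y_j$ to $X$ and $w_j$ to $L$. While the tape runs, decrease $L$ at unit speed. Accept each offer with overall probability
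$$\beta=X/(\mu L),$$
and decrement $X$ upon acceptance. If $\beta\in[1-\delta,1]$, this is achieved by refusing optional offers with probability $(1-\beta)/\delta$. Otherwise, commit arbitrarily.

Consider the ideal process that rings with intensity $X/L$ regardless of this constraint. Condition on the young part and on all level durations, assuming (T1) and (T2). Then $L\ge\ell_i$ throughout.

We claim that at the start of each level, $X$ is Poisson with mean $\theta L$ and independent of earlier rings. This holds after the first report. During a level, the intensity $X/L$ is that of $X$ independent uniform points in an interval of length $L$. A Poisson number of such points is a Poisson process of rate $\theta$. The number left when the level ends is therefore Poisson and independent of those used. Adding the next report preserves the claim.

Hence the ideal rings form a Poisson process of rate $\theta$. When (T1) or (T2) fails, or the tape ends, complete it with independent rings.

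Read from the far end of the interval, $X$ is the count of a Poisson process at time $L\ge\ell_i$. By (F3), outside a rare event, $X/(\theta L)\in[1-\eta,1+\eta]$ throughout all levels. Then (T2) gives
$$1-\delta\le\frac{(1-\eta)^2}{1+10\eta}\le\beta\le\frac{(1+\eta)^3}{1+10\eta}\le1.$$

So, except with probability $O(\eta)$, all constructed clocks agree with independent Poisson clocks until their tapes end. The steps of $\sigma$ take expected time at most $H$, whereas each tape lasts at least $(1-\eta)H/\eta$ under (T1). Markov's inequality completes the proof. □

### 5.3 FROM THE GAME TO THE MDP

For the converse, real rings of unknown rate must supply both offers of a known rate and reports independent of those offers.

*Proof of Theorem 1(2).* We construct a $2\delta$-vetoing strategy that presents tapes to $\tau$. Let $\gamma=1+\delta$. Drawing waiting times privately, the strategy plays the selected action at rate $\gamma$, so the clock of $t$ rings at rate $\gamma\theta$. A move is allowed if it is presented as a hit, or as an offer that $\tau$ does not refuse. All other moves are cancelled.

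- **Young:** Generate non-hit ticks at rate $\Lambda/\ell_j$. Present each ring as a hit with probability $1/\gamma$. Let $Z_0$ be $\delta$ times the clock time of the $4m$-th cancelled ring.
- **Mature:** Generate ticks and optional marks privately. Keep a pair $(k,Z)$, initially $(4m,Z_0)$. While the clock runs, let $Z$ grow according to $dZ/ds=\mu Z/k$. Present each ring as an offer with probability
$$\alpha=\mu Z/(\gamma k),$$
and increment $k$ at every offer.
- **Reports:** To produce $Y_j$, repeat $(k,Z)\leftarrow(k-1,\,Zu^{1/(k-1)})$, with fresh uniform $u\in(0,1)$, until $Z$ has dropped by more than $w_j$ in total. Report the number of repetitions minus one.

The strategy *gives up* if $Z_0$ is undefined at maturity, if $k<m$, or if $\alpha\notin[1-\delta,1]$ at a ring. It then allows any pending move and commits arbitrarily. Thus every move is cancelled with conditional probability at most $2\delta$.

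Each presented tape depends only on its own clock and private coins. We may therefore compare tapes one at a time, independently of $\tau$.

**The young part has almost the right law.** Let $x=\theta\ell_j/\Lambda$, so $x\le2m/\Lambda$ under (T2). Presented ticks have $1+x$ times the correct rate, and are hits with probability $x/(1+x)$ instead of $x$. The Kullback–Leibler divergence of a game tick from a presented tick is at most
$$x-\ln(1+x)+x^3\le2x^2,$$
where $x^3$ is the $\chi^2$-divergence of the marks. By Pinsker's inequality, a whole level can be coupled with failure probability at most $x\sqrt\Lambda\le2/m$. So the young parts agree outside a rare event.

**The mature part has the right law.** The rings cancelled in the young part form a Poisson process of rate $\delta\theta$, independent of the presented tape. Consider an ideal filter that extends this process if necessary to define $Z_0$, and makes offers with intensity $\theta\mu Z/k$ regardless of $\alpha$. As long as $k\ge m$, we show that it presents the correct law and maintains this invariant:

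> Given the presented tape so far, $\theta Z$ has the Gamma distribution with shape $k$ and scale $1$.

The invariant holds initially, and $k$ is determined by the presented tape.

For a report, write $\theta Z=\Gamma(k)$ as a sum of $k$ unit exponentials. The ratio $\Gamma(k-1)/\Gamma(k)$ is independent of $\Gamma(k)$ and distributed as $u^{1/(k-1)}$. So the repetitions remove the summands one at a time. The drops of $Z$ are independent exponentials of rate $\theta$, and the report is Poisson with mean $\theta w_j$. The remaining summands are independent of those removed, which preserves the invariant.

Now fix a time interval $[0,s]$ within a level, starting from shape $k$. Let $k(v)$ be the counter at time $v$, and put $c(v)=\exp\int_0^v\mu/k(v')\,dv'$. If $\theta Z$ starts at $z_0$, it equals $z_0c(v)$ at time $v$, and the offer intensity is its derivative. The joint density of $z_0$ and of offers at exactly $s_1<\dots<s_r$ is
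$$\frac{z_0^{k-1}e^{-z_0}}{(k-1)!}\;\prod_{h=1}^r\frac{\mu z_0c(s_h)}{k+h-1}\;e^{-(z_0c(s)-z_0)}.$$
Substituting the final value $z=z_0c(s)$ turns this into
$$\frac{z^{k+r-1}e^{-z}}{(k+r-1)!}\;\mu^r\,c(s)^{-k}\prod_{h=1}^r\frac{c(s_h)}{c(s)}
=\frac{z^{k+r-1}e^{-z}}{(k+r-1)!}\cdot\mu^re^{-\mu s}.$$
The equality holds because $k+\#\{h:s_h<v\}=k(v)$. The second factor is the density of a Poisson process of rate $\mu$, and the first is the invariant.

**Giving up is rare.** Assume (T1)–(T3), and suppose that the tape matures. Since $\ell_i\ge\theta\ell_i\ge(1-\eta)m$, the young part lasts at least
$$(1-\eta)(\ell_{i+1}-1)/\eta\ge\ell_i/(2\eta).$$
Its number of cancelled rings is therefore Poisson with mean at least $10\theta\ell_i\ge9m$. So $Z_0$ is defined outside a rare event.

The first report lowers $k$ by $Y_{i+1}+1\le3m$. For $j>i$,
$$Y_{j+1}+1\le(1+\eta)^2\theta w_{j+1}\le(1+\eta)^6m\ell_j/\ell_i\le(1-\eta)^2\mu\ell_j.$$
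Thus the offers of each level pay for the next report, and $k\ge m$ throughout.

Within a level, the increments of $\theta Z$ between offers are independent unit exponentials, because the offer intensity is the derivative of $\theta Z$. With the invariant, this gives $\Gamma(k)\le\theta Z\le\Gamma(k+1)$ for a sequence $\Gamma$ as in (F3). Outside a rare event, $\theta Z/k\in[1-\eta,(1+\eta)^2]$ throughout all levels. By (T2),
$$\alpha=\frac{\mu}{\gamma\theta}\cdot\frac{\theta Z}{k}\in[1-15\eta,\,1-5\eta].\tag{1}$$

**Conclusion.** Except with probability $O(\eta)$, the strategy never gives up and all presented tapes agree with game tapes. If a tape ends, it commits arbitrarily. Its expected number of plays is at most $2d\sum_j\ell_j$, so forcing a commitment after $W=\lceil2d\sum_j\ell_j/\eta\rceil$ plays costs at most $\eta$. Lemma 2 removes the vetoes at cost $4n\delta=O(n\eta)$. □

## 6 OPTIMAL LEARNING IN POLYNOMIAL SPACE

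Take $N$ and $H$ from Lemma 1, and let $\eta=1/\lceil200n/\varepsilon\rceil$. The game now has polynomially many rounds.

### 6.1 SOLVING THE GAME

The *record* of a round says which tape ticked, whether the tick was a hit, and which reward and report were shown, if any. It determines the state after the tick.

A *rule* assigns an action or a commitment to each state, and lists the triples whose optional offers are refused. A *tree strategy* chooses one rule per round, as a function of the earlier records.

**Lemma 4.** *For every prior on a finite class, some tree strategy maximizes the expectation of $G_M$ among all game strategies.*

*Proof.* The rates of ticks and offers are determined by the records. Hence the likelihood of a history depends on $M$ only through its hit marks, rewards and reports. The posterior is therefore a function of the records and is constant during a round.

Use backward induction on the number of ticks. Given the records, the next round is a finite MDP with known probabilities, whose decisions are actions, commitments and refusals. Its terminal payoffs are posterior expectations of $g_M$ or of the continuation value. Every event ends the round with probability bounded away from zero. Such an MDP has a stationary deterministic optimal strategy, which is a rule. □

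Let $v^*=\inf_\tau\max_{M\in\mathcal C_N}(\mathbf{Val}(M)-G_M(\tau))$.

**Lemma 5.** *In polynomial space one can approximate $v^*$ within $O(\eta)$, and compute the rules of a mixture of polynomially many tree strategies attaining it within $O(\eta)$.*

*Proof.* Reports have mean at most $3\ell_J$. Hence discarding all outcomes with a report above $3dJ\ell_J/\eta$ costs at most $\eta$. The remaining sequences of rules and records form a tree of polynomial depth with $2^{\rm poly}$ leaves.

In a given $M$, a leaf contributes its probability times its payoff. The probability is a product of solutions of $n\times n$ rational linear systems, hit probabilities, and Poisson weights. It can be approximated to polynomially many bits in polynomial space. For the Poisson weights, use truncated series and the fact that iterated addition, iterated multiplication and division take logarithmic space (Hesse et al., 2002), applied to numbers of exponential length.

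Round each contribution, and $\mathbf{Val}(M)$, to a fixed polynomial number of bits. For tree strategies this defines dyadic numbers
$$c_M(\tau)=\mathbf{Val}(M)-G_M(\tau)+O(\eta).$$
Given access to dyadic weights $\lambda(M)$, depth-first evaluation of the tree minimizes $\sum_M\lambda(M)c_M(\tau)$ exactly in polynomial space. Break ties lexicographically. By Lemma 4, the minimum is at most $(v^*+O(\eta))\sum_M\lambda(M)$.

Let $I=1+\lceil\eta^{-2}\ln|\mathcal C_N|\rceil$, which is polynomial. For $r=1,\dots,I$, let $\tau_r$ be the minimizer for
$$\lambda_r(M)=\prod_{h<r}\big(1+\eta\,c_M(\tau_h)\big).$$
For every $M\in\mathcal C_N$,
$$\exp\Big(\eta\sum_rc_M(\tau_r)-O(\eta^2I)\Big)\le\lambda_{I+1}(M)\le|\mathcal C_N|\exp\big(\eta I(v^*+O(\eta))\big).$$
So the uniform mixture of the $\tau_r$ has loss at most $v^*+O(\eta)$.

Neither weight vectors nor strategies are stored. A rule of $\tau_r$ is recomputed using calls to $\lambda_r$, and a weight $\lambda_r(M)$ using calls to $\tau_h$ for $h<r$. The recursion has depth $O(I)$ and uses polynomial space per level. Enumerating $\mathcal C_N$ gives the mixture's worst loss, and hence $v^*$, within $O(\eta)$. □

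### 6.2 MODAL MDPS

**Theorem 2.** *Given a modal MDP with class $\mathcal C$ and $\varepsilon\in(0,1)$, space polynomial in the input size and $1/\varepsilon$ suffices both*

1. *to compute $\mathbf{Loss}(\mathcal C)$ within $\varepsilon$, deterministically, and*
2. *to execute, forever, a randomized strategy $\sigma$ with $\mathbf{Loss}_{\mathcal C}(\sigma)\le\mathbf{Loss}(\mathcal C)+\varepsilon$.*

*In particular, $\sigma$ has finite memory, with a number of bits polynomial in $\log(1/p_{\min})$.*

*Proof.* Lemma 1 gives an $H$-strategy with loss at most $\mathbf{Loss}(\mathcal C)+O(\varepsilon)$. By Theorem 1(1), $v^*\le\mathbf{Loss}(\mathcal C)+O(\varepsilon)$.

Conversely, Theorem 1(2) turns the mixture of Lemma 5 into a strategy with loss at most $v^*+O(\varepsilon)$ on $\mathcal C_N$. Lemma 1 extends this guarantee to $\mathcal C$. Thus $|v^*-\mathbf{Loss}(\mathcal C)|=O(\varepsilon)$, and the resulting strategy is $O(\varepsilon)$-optimal.

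It remains to bound its storage. Lemmas 1 and 2 preserve polynomial space, so consider the vetoing strategy of Section 5.3. It stores the records, integer counters of polynomial length, and at most two real numbers per tape: the elapsed clock time and $Z$. It performs $W'=2^{\rm poly}$ operations on these reals, each an addition of a positive waiting time or a multiplication.

Draw the type of each event first, with its exact rational probability. Perform each real operation with relative error $2^{-b}$. Polynomially many random bits suffice unless an underlying uniform variable lies within $2^{-b}$ of $0$ or $1$, which happens in some operation with probability $O(W'2^{-b})$. Relative errors accumulate to $O(W'2^{-b})$, and $Z\le2^{\rm poly}$ outside the rare events. So a polynomial $b$ makes all errors in $Z$ and $\alpha$ at most $\xi=\eta/(W+dJ)$.

Rounding can change the behaviour in three ways:

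- The test for giving up is unaffected, by the margin in (1).
- Each coin of bias $\alpha$ changes with probability at most $\xi$.
- A report changes only if a partial sum of the drops lies within $2\xi$ of $w_j$. These sums form a Poisson process of rate $\theta\le1$, so this has probability at most $4\xi$.

The total cost is $O(\eta)$. The rounded strategy tests its own value of $\alpha$, so it is still $2\delta$-vetoing and Lemma 2 applies to it. Rescaling $\varepsilon$ completes the proof. □

### 6.3 CORRELATED ENVIRONMENTS

A *succinct class* is given by a Boolean circuit that maps each index to an MDP on the fixed states and actions, together with a positive integer prior weight. All numbers are in binary. Such a class can have exponentially many members, with arbitrary dependencies between their transitions.

**Theorem 3.** *Theorem 2 holds for succinct classes. For these classes it also holds with the loss replaced by the worst-case value $\sup_\sigma\min_MV_M(\sigma)$ or the Bayesian value $\sup_\sigma\mathbb E_MV_M(\sigma)$.*

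*Proof.* Denominators are at most $2^B$, where $B$ is the circuit size, so take $p=2^{-B}$. Distinct fractions with such denominators differ by at least $4^{-B}$. Hence surveys of size $2^{\rm poly}$ identify all rows exactly with probability at least $1-\varepsilon$.

The proof of Lemma 1 now applies with $M'=M$ and unrounded rewards. It gives $V_M(\sigma^*)\ge V_M(\sigma)-O(\varepsilon)$ for every member $M$. Use the class itself in place of $\mathcal C_N$ in the remaining arguments. For the worst-case value, replace $\mathbf{Val}(M)$ by $1$. For the Bayesian value, use a single best response to the prior in Lemma 5. □

## 7 HARDNESS

**Theorem 4.** *Given a modal MDP, a rational $\lambda$, and $\varepsilon$ with $1/\varepsilon$ in unary, it is PSPACE-complete to distinguish $\mathbf{Loss}(\mathcal C)\le\lambda$ from $\mathbf{Loss}(\mathcal C)\ge\lambda+\varepsilon$. Hardness holds for $p_{\min}=1/2$, both when all rewards are unknown and when all are known.*

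*Proof.* Membership follows from Theorem 2.

For hardness, consider a 3-CNF formula with $c$ clauses and variables $x_1,\dots,x_v$. The variables are set in order, each either by a player or by a fair coin. It is PSPACE-hard to distinguish the following cases:

- **Yes:** The player can satisfy the formula for all coin outcomes.
- **No:** Every player satisfies it with probability at most $1/2$.

This follows from IP = PSPACE with public coins and perfect completeness (Shamir, 1992), by encoding the verifier with additional player variables at the end.

Let $\kappa$ be the largest power of $1/2$ with $3v\kappa\le1/(32c)$, and put $K=4/\kappa$. With $p_{\min}=1/2$, two must successors form a fair coin. The modal MDP has two sinks, *win* and *lose*, and the following other states.

- In $q_0$ the agent may quit, which leads to *lose*. Its other action uses a tree of coins to reach each of $2v$ *hints*, one per literal, with probability $\kappa$, and $s_1$ otherwise.
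- In $s_i$, for $i\le v$, the agent or a coin, according to the type of $x_i$, selects the hint of $x_i$ or of $\neg x_i$.
- Each literal has two *doors*. Its hint has one action, with may transitions to both doors. Each door of a literal of $x_i$ has one action, with may transitions to $s_{i+1}$ and *lose*.
- From $s_{v+1}$ a coin leads to *goal* or *test*. The state *test* has one action, with may transitions to all clause states.
- In a clause state, the agent selects a door of one of the clause's literals.
- The state *goal* has $K$ actions, each with may transitions to *win* and *lose*.

Every cycle outside the sinks passes through $s_{v+1}$. So a sink is reached almost surely, and only the two sink rewards matter. In the version with known rewards, *win* pays $1$ and everything else pays $0$.

**Yes case.** Let $\sigma$ quit with probability $1/K$. If it does not quit and starts in $s_1$, it follows the winning player on the first pass and remembers the doors used. At a clause, it takes the remembered door of a true literal. At *goal* it chooses uniformly. All other choices are arbitrary.

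If *lose* pays at least as much as *win*, the loss is at most $1-1/K$, because of quitting. Otherwise, the loss is at most the optimal probability of reaching *win* minus that of $\sigma$. There are two subcases.

If some hint can lead to a door that can lead to *lose*, the optimal probability is at most $1-\kappa/4=1-1/K$.

If not, $\sigma$ reaches *goal* almost surely from $s_1$. Let $w$ be the best winning probability of an action at *goal*. The optimum is at most $w$, and $\sigma$ wins with probability at least $(1-1/K)(1-2v\kappa)w/K$.

In all cases the loss is at most
$$1-\frac{1-3v\kappa}{K}\le1-\frac1K+\frac1{32cK}.$$

**No case.** Let *win* pay $1$ and everything else $0$. Make the following choices independently and uniformly. For each literal, one door is open and its hint points to it, while the other door leads to *lose*. The state *test* points to one clause. One action at *goal* wins and the others lose. Every resulting MDP has value $1$.

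Consider an agent that does not quit. With probability at least $1/2$ it starts in $s_1$. Its first pass then shows exactly one hint per variable, and the corresponding assignment violates the formula with probability at least $1/2$. It next reaches a violated clause with probability at least $1/(2c)$. It has no information about that clause's doors, so it loses there with probability $1/2$.

It therefore misses *goal* with probability at least $1/(16c)$. At *goal* it wins with probability $1/K$. Hence
$$\mathbf{Loss}(\mathcal C)\ge1-\frac1K+\frac1{16cK}.$$
The construction has polynomial size, and the gap $1/(32cK)$ is inverse polynomial. □

## 8 CONCLUSION

In any modal MDP, a learner with polynomially many bits can come within $\varepsilon$ of the best worst-case guarantee available to any learner, and approximating that guarantee is PSPACE-complete. Our polynomials have high degree, so the algorithm is not meant for practical use. We have not determined the complexity for $\varepsilon$ written in binary, nor whether the optimal loss of a modal MDP is computable without $p_{\min}$. In the upper bound, that assumption enters only through Lemma 1.
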